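# Minimax Regret of Budget-Limited Multi-Armed Bandits for Edge Computing in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that offloads its tasks must choose among edge servers whose delay and energy consumption are unknown and may change abruptly. Ghoorchian and Maghsudi model this choice as a budget-limited bandit problem with piece-wise stationary rewards and costs. They measure regret against an Oracle that always selects the best reward-to-cost ratio, and their bound is linear in the budget unless all costs are equal. We determine the minimax value of this regret up to logarithmic factors. For budget $B$, $S$ servers, $\Upsilon$ change points, and ratio gap $\Delta$, it is

$$\min\Big\{B,\ \sqrt{S\Upsilon B}+\frac{\sqrt{SB}}{\Delta}+\frac{S\Upsilon}{\Delta^{2}}\Big\}.$$

Our policy does not know $\Delta$, and it allows unbounded costs with a bounded second moment. The rate can be polynomially smaller than $\sqrt{S\Upsilon B}/\Delta$, the number of suboptimal selections that any policy can be forced to make. To get below that number, the policy tracks the cumulative spending of Oracle instead of its individual choices.

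## I. Introduction

Offloading computation to a nearby server lets a mobile device run applications that its own hardware cannot sustain. Each offloaded task consumes energy, and it is useful only if the result returns in time. Both quantities depend on the wireless links and on the load of the server. The device observes neither in advance, and both change over time.

Ghoorchian and Maghsudi [1] formulate server selection as a Multi-Armed Bandit (MAB) problem. Pulling an arm yields a random reward and a random cost, the means change at unknown rounds, and play ends when a budget is spent. With rewards in $[0,1]$ and costs in $[1,c_{\max}]$, their main theorem bounds the regret of a sliding-window policy with window length $\tau$ by

$$B\Big(1-\frac1{c_{\max}}\Big)+1+\sum_{i=1}^S\Big(C(\tau,i)\,B\,\frac{\log\tau}{\tau}+\tau\Upsilon+2\log^2\tau\Big).\tag{1}$$

Here $C(\tau,i)\ge 8/\Delta(i)^2$, and $\Delta(i)$ is the smallest ratio gap of arm $i$.

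The first term of (1) is linear in $B$. It arises because changes are tied to rounds, whereas stopping is tied to energy. Two servers with almost the same ratio may drain the budget at very different speeds, so confusing them alters how long the device stays active. In this paper, we find how much regret this effect causes.

### A. Related Works

In [2], the authors prove logarithmic regret for stationary budget-limited bandits with random costs. In [3], this is extended to correlated and heavy-tailed rewards and costs. For changing environments without costs, [4] analyzes sliding-window policies. The EXP3.S policy of [5] has regret $\tilde O(\sqrt{S\Upsilon T})$ over $T$ rounds, where the tilde hides logarithmic factors. This rate is attainable without knowing $\Upsilon$, both for stochastic rewards [6] and against an oblivious adversary [7]. In [8], the authors show that $\sqrt{\Upsilon T}$ is necessary even for constant gaps. In [4]–[8], the choice of arms does not affect the stopping round.

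With both a budget and a changing environment, regret against the best clairvoyant policy is linear in general [9], [10]. Accordingly, [9] and [11] prove competitive ratios. The regret bound of [10] contains a global variation term, which a single change can make linear. Sublinear regret is possible against benchmarks that follow a spending plan given to the learner [12], or that stay close to a prescribed pacing pattern [13]. In [14], the authors obtain optimal full-information rates in terms of the largest cumulative deviation from a given schedule. The Oracle of [1] follows no schedule known to the learner, so its spending has to be learned from bandit feedback. We are not aware of an earlier sublinear bound on the regret of [1] with unequal costs.

Our policy uses several known tools: Lagrangian pricing [9], [12], fixed-share weights [15], the exploration bonus of EXP3.P [5], online gradient steps [16], and median-of-means estimation as in [3]. The idea of cancelling an importance-weighting penalty with a negative regret term appears in [17]. Our spending estimator is a randomized telescoping sum in the sense of [18].

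Our lower bound builds on the spend-or-save argument [9], [10], [14], the hidden-window argument [4], [8], and moment matching [19]. It also uses the link between bounded indistinguishability and dual polynomials for the OR function [20], [21].

### B. Our Contribution

- We propose a policy, NPST, with regret $\tilde O(\sqrt{S\Upsilon B}+\sqrt{SB}/\Delta+S\Upsilon/\Delta^2)$. The bound has no linear term and holds for unbounded costs, which the offloading model of [1] produces.
- We prove that each of the three terms is necessary, up to logarithmic factors.
- We prove that any policy can be forced to make $\Omega(\min\{B,\sqrt{S\Upsilon B}/\Delta\})$ suboptimal pulls. Hence our rate is out of reach of any analysis that, like [1], charges a constant for each such pull, whichever algorithm it is applied to.

### C. Organization

Sections II and III recall the offloading model and bound the second moment of its cost. Section IV states the bandit problem and the policy. Section V gives the upper and lower bounds, and Section VI concludes. The proofs are in the Appendix.

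## II. System Model

We use the model of [1]. At each round $\theta=1,2,\dots$, a device offloads one task to a server $s\in\mathcal S=\{1,\dots,S\}$, where $S\ge2$.

The route has a random number of hops between $1$ and $h_{s,\max}$. Each hop is attempted until it succeeds, and each attempt succeeds with probability $p_{s,\theta}$. The *transmission time* $g_{s,\theta}$ is the total number of attempts.

The server is an $M/M/1$ queue with service rate $\rho_s$ and arrival rate $\lambda_{s,\theta}<\rho_s$. Thus the *processing time* $f_{s,\theta}$ is exponential with rate $\rho_s-\lambda_{s,\theta}$. Different rounds are independent, and $p_{s,\theta}$ and $\lambda_{s,\theta}$ are piece-wise constant in $\theta$.

**Table I** lists the parameters that enter our bounds.

**Table I.** Main parameters

| Parameter | Meaning |
|---|---|
| $B$ | Energy budget |
| $T=\lfloor B\rfloor$ | Largest possible number of rounds |
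| $\Upsilon$ | Bound on the number of change points |
| $\Delta$ | Lower bound on the gap between the two best ratios |
| $\kappa^2$ | Bound on the second moment of the cost |

## III. Statistical Characteristics of Reward and Cost

For a deadline $\delta$ and constants $a_s,a_s'>0$ and $a_s''\ge0$, the reward and the cost are

$$r_{s,\theta}=\mathbf 1\{f_{s,\theta}+g_{s,\theta}\le\delta\},\qquad c_{s,\theta}=a_sf_{s,\theta}+a_s'g_{s,\theta}+a_s''.$$

These two variables are dependent, and the cost is unbounded. We need only the following properties.

**Proposition 1.** *The cost satisfies $c_{s,\theta}\ge a_s'+a_s''$ and*

$$\big(\mathbb E[c_{s,\theta}^2]\big)^{1/2}\le\frac{\sqrt2\,a_s}{\rho_s-\lambda_{s,\theta}}+\frac{\sqrt2\,a_s'h_{s,\max}}{p_{s,\theta}}+a_s''.$$

*Proof.* See Appendix A. ∎

From now on, we measure energy in units of $\min_s(a_s'+a_s'')$, so that every cost is at least $1$.

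## IV. Bandit Model and Solution

### A. Budget-Limited Bandits with Change Points

Let $B\ge2$ and $T=\lfloor B\rfloor$. At round $\theta$, the player pulls an arm $I_\theta$ and observes only $r_{I_\theta,\theta}$ and $c_{I_\theta,\theta}$. Write $\mu_{i,\theta}=\mathbb E[r_{i,\theta}]$, $\eta_{i,\theta}=\mathbb E[c_{i,\theta}]$, and $u_{i,\theta}=\mu_{i,\theta}/\eta_{i,\theta}$. Oracle pulls $i^*_\theta=\arg\max_iu_{i,\theta}$, whose means we denote by $\mu^*_\theta$ and $\eta^*_\theta$.

**Assumption 1.** *The outcomes of different rounds are independent, and their laws are fixed in advance. For some $\kappa\ge1$, integer $\Upsilon\ge1$, and $\Delta\in(0,1]$, the following hold over the rounds $1,\dots,T$.*

1. *$0\le r_{i,\theta}\le1$, $c_{i,\theta}\ge1$, and $\mathbb E[c_{i,\theta}^2]\le\kappa^2$.*
2. *There are at most $\Upsilon$ change points, that is, rounds at which some mean differs from its previous value.*
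3. *$u_{i^*_\theta,\theta}-u_{i,\theta}\ge\Delta$ for all $i\ne i^*_\theta$.*

Thus $\Delta$ plays the role of $\min_i\Delta(i)$ in (1). We count gaps and change points up to the deterministic round $T$, whereas [1] counts them up to the random stopping round.

The *stopping round* $T(B)\le T$ is the last round at which the total cost is at most $B$. Let $T^*(B)$ be the stopping round of Oracle. As in [1], the regret is

$$R_{T(B)}=\sum_{\theta=1}^{T^*(B)}r_{i^*_\theta,\theta}-\sum_{\theta=1}^{T(B)}r_{I_\theta,\theta}.$$

Crediting the pull that exceeds the budget would change the regret by at most $1$.

### B. Nested Probing and Spending Tracking

The policy keeps a *price* $\psi\in[0,1]$ for energy and plays a bandit algorithm on the loss $x_{i,\theta}=1-r_{i,\theta}+\psi c_{i,\theta}$. It raises the price when it spends faster than Oracle is estimated to spend, and lowers it otherwise. Since $\Delta$ is unknown, it also keeps a *level* $k$, at which it estimates ratios to accuracy $2^{-k}$. Define

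$$L=\lceil8\ln(2ST^2)\rceil,\qquad\zeta=\frac1{3\kappa}\sqrt{\frac{\Upsilon L}{ST}},\qquad n_k=4^k\lceil16\kappa^2\rceil,\qquad m_k=S(L+1)n_k,$$

$$\gamma_k=\min\Big\{\frac12,\sqrt{\frac{Lm_k}T}\Big\},\qquad\alpha_k=\frac{\gamma_k}{52\kappa m_k},\qquad A_k=\lceil2\gamma_k\Upsilon\rceil+L.$$

Time is divided into *blocks*. A block at level $k$ has $2m_k$ rounds and a fixed price. We describe one block and omit the index $k$.

*First half.* The policy holds a probability vector $w$ over the arms. At each round, it draws $I_\theta$ from $\pi_{i,\theta}=(1-\gamma)w_i+\gamma/S$ and updates

$$\hat x_{i,\theta}=\frac{x_{i,\theta}\mathbf 1\{I_\theta=i\}-\kappa\gamma/S}{\pi_{i,\theta}},\qquad w_i\leftarrow\Big(1-\frac1T\Big)\frac{w_ie^{-\zeta\hat x_{i,\theta}}}{\sum_jw_je^{-\zeta\hat x_{j,\theta}}}+\frac1{ST}.\tag{2}$$

*Second half.* Let $\bar\pi$ be the average of $\pi_\theta$ over the first half, and let $q_i=\min\{1,S\bar\pi_i\}$. Note that $q_i\ge\gamma$ and $\max_iq_i=1$. Draw a single $U$ uniformly from $(0,1)$, and split the half into $S$ slots of equal length.

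If $U\le q_i$, arm $i$ is *probed*, meaning that it is pulled throughout slot $i$. Otherwise, slot $i$ is given to an arm $j$ drawn with probability proportional to $(S\bar\pi_j-1)^+$.

*Estimation.* Split the slot of each probed arm $i$ into $L+1$ groups of $n$ rounds. Over the first $L$ groups, take the median of the average rewards and the median of the average costs, and let $\hat u_i$ be their quotient. Let $\bar c_i$ be the average cost in the last group.

Let $F(z)=\bar c_{j(z)}$, where $j(z)$ maximizes $\hat u_i$ over $\{i:q_i\ge z\}$ and ties go to the smallest index. The step function $F$ is observed on $[U,1]$. The estimate of Oracle's cost per round is

$$Z=\frac{F(U)}U-\int_U^1\frac{F(z)}{z^2}\,dz.\tag{3}$$

**Algorithm 1.** NPST: Nested Probing and Spending Tracking

1. **Input:** $B,S,\Upsilon,\kappa$. Set $k=0$, $\psi=0$, and $w$ uniform.
2. Repeat the following until the budget is exhausted.
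   - Play one block, and let $C$ be its total cost.
   - Compute $Z$ by (3). Replace $\psi$ by the projection of $\psi+\alpha_k(C-2m_kZ)$ onto $[0,1]$.
   - If $U\le\gamma_k$, then all arms were probed. In this case, raise an *alarm* if the two largest $\hat u_i$ differ by at most $2\cdot2^{-k}$.
   - If $A_k$ alarms have been raised at level $k$, increase $k$ by one. Keep $w$ and $\psi$.

## V. Analysis of NPST

We first remove the stopping rounds from the problem. Let a policy continue for $T$ rounds regardless of the budget, and define

$$X_t=\sum_{\theta\le t}(\mu^*_\theta-r_{I_\theta,\theta}),\qquad D_t=\sum_{\theta\le t}(c_{I_\theta,\theta}-\eta^*_\theta).$$

**Lemma 1.** *Every policy satisfies $\mathbb E[R_{T(B)}]\le\max_{0\le t\le T}\mathbb E[X_t+D_t^+]+4\kappa\sqrt T$.*

*Proof.* See Appendix B. ∎

For the analysis, define $\hat u_i$ and $\bar c_i$ also for unprobed arms, from the outcomes they would have produced in their slots. Let $\hat\imath$ maximize $\hat u_i$ over all arms, with the same rule for ties. Let $\mathbb E'$ denote expectation given the history up to the middle of the block.

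**Lemma 2.** *Given this history, the expected number of pulls of arm $j$ in the second half is $m\bar\pi_j$. Moreover,*

$$\mathbb E'[Z]=\mathbb E'[\bar c_{\hat\imath}],\qquad\mathbb E'[Z^2]\le8\kappa^2\,\mathbb E'[1/q_{\hat\imath}].$$

*Proof.* See Appendix C. ∎

Hence, in a block without a change, probing has the same expected loss as the first half. The estimate $Z$ is noisy only when the arm with the best estimated ratio is rarely played, and the bonus in (2) pays for this noise. This leads to the main result.

**Theorem 1.** *Under Assumption 1, with $\bar m=1200\kappa^2SL/\Delta^2$, NPST satisfies*

$$\mathbb E[R_{T(B)}]\le7\kappa\sqrt{S\Upsilon BL}+26\kappa\big(\sqrt{\bar mBL}+\bar m\Upsilon\big).$$

*In particular, for fixed $\kappa$,*

$$\mathbb E[R_{T(B)}]=O\Big(\sqrt{S\Upsilon B\ln(SB)}+\Big(\frac{\sqrt{SB}}\Delta+\frac{S\Upsilon}{\Delta^2}\Big)\ln(SB)\Big).$$

*Proof.* See Appendix D. ∎

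The next theorem shows that none of the three terms can be removed.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $S\ge2$, $4\le\Upsilon\le B$, and $0<\Delta\le1/16$. For every policy, even one that knows these parameters, some environment satisfying Assumption 1 with $\kappa=2$ has*

$$\mathbb E[R_{T(B)}]\ge c_0\min\Big\{B,\sqrt{S\Upsilon B}+\frac{\sqrt{SB}}\Delta\Big\}+\frac{c_0}{\ln^8\Upsilon}\min\Big\{B,\frac{S\Upsilon}{\Delta^2}\Big\}.$$

*In addition, in some such environment, the expected number of rounds $\theta\le T(B)$ with $I_\theta\ne i^*_\theta$ is at least $c_0\min\{B,\sqrt{S\Upsilon B}/\Delta\}$.*

*Proof.* See Appendix E. ∎

The regret never exceeds $B$. Therefore, for any fixed $\kappa\ge2$, the two theorems give the rate stated in the abstract throughout the range of Theorem 2.

**Remark 1** (Comparison with [1]). Even without its linear term, (1) is at least $\sqrt{S\Upsilon B}/\Delta$ for every $\tau\ge2$, where $\Delta=\min_i\Delta(i)$. Since $\min\{B,S\Upsilon/\Delta^2\}\le\sqrt{S\Upsilon B}/\Delta$, our rate is never of larger order, up to logarithms. For $S=2$, $\Upsilon=B^{1/3}$, and $\Delta=B^{-1/6}$, the bound (1) is of order at least $B$ when costs differ. Counting suboptimal pulls gives at best $B^{5/6}$, whereas the minimax regret is $\tilde\Theta(B^{2/3})$.

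**Remark 2** (The Benchmark). Oracle is greedy, and it need not be the best clairvoyant policy in a changing environment. Against the latter, sublinear regret is impossible in general [9], [10]. Against Oracle, a gap is necessary: by Theorem 2, four change points force linear regret when $\Delta$ is of order $\sqrt{S/B}$.

**Remark 3** (Computational Complexity and Parameter Selection). NPST needs $O(S)$ operations per round, plus the medians and one sort of the $q_i$ per block. It stores $O(S+L)$ numbers. Like the tuned window length of [1], its parameters depend on $\Upsilon$, for which any upper bound may be used.

## VI. Conclusion

We determined the minimax regret of the piece-wise stationary budget-limited bandit problem of [1], up to logarithmic factors, jointly in the budget, the number of arms, the number of change points, and the gap. The results are theoretical: we have not optimized the constants and we report no simulations. The exact logarithmic factors remain open, as does the question of whether the same rate is attainable without knowing $\Upsilon$.

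## VII. Appendix

### A. Proof of Proposition 1

The lower bound follows from $f_{s,\theta}\ge0$ and $g_{s,\theta}\ge1$. An exponential variable with rate $\rho$ has second moment $2/\rho^2$. A geometric variable with parameter $p$ has second moment $(2-p)/p^2\le2/p^2$. Since $g_{s,\theta}$ is at most a sum of $h_{s,\max}$ geometric variables, Minkowski's inequality gives the claim. ∎

### B. Proof of Lemma 1

We may run Oracle on an independent copy of the environment, since this does not change the expected regret. Let $N=T^*(B)$. Let $Y_t$ and $C_t$ be the cumulative reward and cost of the policy, and let $Y^*_t$ and $C^*_t$ be those of Oracle.

Suppose that $T(B)<N$. Since $C_{T(B)+1}>B\ge C^*_N$ and every cost is at least $1$, we have $C_N>C^*_N+N-T(B)-1$. Thus, in all cases, $(N-T(B))^+\le(C_N-C^*_N)^++1$. As rewards lie in $[0,1]$,

$$\begin{aligned}Y^*_N-Y_{T(B)}&\le Y^*_N-Y_N+(C_N-C^*_N)^++1\\&\le X_N+D_N^++\max_{t\le T}\Big|Y^*_t-\sum_{\theta\le t}\mu^*_\theta\Big|+\max_{t\le T}\Big|C^*_t-\sum_{\theta\le t}\eta^*_\theta\Big|+1.\end{aligned}$$

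By Doob's $L^2$ inequality, the two maxima have expectations at most $\sqrt T$ and $2\kappa\sqrt T$. The lemma follows because $N$ is independent of $(X_t,D_t)_{t\le T}$. ∎

### C. Proof of Lemma 2

Since $\sum_iS\bar\pi_i=S$, we have $\sum_i(1-q_i)=\sum_i(S\bar\pi_i-1)^+$. Hence arm $j$ receives $q_j+(S\bar\pi_j-1)^+=S\bar\pi_j$ slots on average. Each slot has $m/S$ rounds, which proves the first claim.

Given the history, $U$, $(\hat u_i)_i$, and $(\bar c_i)_i$ are independent. Write (3) as $Z=\phi(U)$. The function $z\mapsto z\int_z^1F(y)y^{-2}dy$ is continuous, vanishes at $1$, and has derivative $-\phi(z)$ at all but finitely many points. Since $F(z)=\bar c_{\hat\imath}$ for $z\le q_{\hat\imath}$, this function tends to $\bar c_{\hat\imath}$ as $z\to0$. Therefore $\int_0^1\phi(z)\,dz=\bar c_{\hat\imath}$, which gives the mean.

As $F$ is constant on $(0,q_{\hat\imath}]$, so is $\phi$. Thus $Z=\phi(z_0)$ with $z_0=\max\{U,q_{\hat\imath}\}$. Given $U$ and $(\hat u_i)_i$, this is a linear combination of the $\bar c_i$ whose coefficients have absolute values summing to at most $2/z_0$. By Minkowski's inequality, its conditional second moment is at most $4\kappa^2/z_0^2$. Finally, $\int_0^1\max\{z,q\}^{-2}dz\le2/q$. ∎

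### D. Proof of Theorem 1

Let $k^*$ be the smallest $k$ with $4\cdot2^{-k}<\Delta$, and write $m_*,\gamma_*,\alpha_*$ for the parameters of that level. Since $2^{k^*}\le8/\Delta$ and $L\ge23$, we have $m_*\le\bar m$.

If $Lm_*>T/4$ or $\Upsilon L>9ST$, the claimed bound exceeds $T$ and there is nothing to prove. We may therefore assume that $\zeta\kappa\le1$ and that $\gamma_k=\sqrt{Lm_k/T}$ for all $k\le k^*$. Put

$$W=m_*\Upsilon+\gamma_*T=m_*\Upsilon+\sqrt{Lm_*T}.$$

By Lemma 1 and $\sqrt{SL}\ge4$, it suffices to prove, for each fixed $t\le T$, that

$$\mathbb E[X_t+D_t^+]\le6\kappa\sqrt{S\Upsilon LT}+26\kappa W.\tag{4}$$

A subscript $b$ denotes the value of a quantity in block $b$. Call a block *counted* if its level is at most $k^*$ and it ends by round $t$. Call it *clean* if all means are constant on it. Both properties are determined when the block starts. The counted blocks form an initial segment, and at most $\Upsilon$ of them are not clean. **All sums over $b$ below run over the counted blocks.**

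**Step 1: Identification errors.** Set $e_b=0$ if block $b$ is clean and $\hat\imath_b$ is Oracle's arm in that block. Set $e_b=1$ otherwise. Let $\nu$ be the number of rounds $\theta\le t$ outside the counted blocks. We show that

$$\mathbb E\sum_bm_be_b\le4W,\qquad\mathbb E[\nu]\le2m_*+2\le3W.\tag{5}$$

Consider a clean block at level $k$, and let $\varepsilon=2^{-k}$. By Chebyshev's inequality, a group average misses its mean by more than $\varepsilon/2$ with probability at most $1/4$. By Hoeffding's inequality, a median of $L$ such averages does so with probability at most $e^{-L/8}$.

If both medians of arm $i$ are within $\varepsilon/2$ of their means, then $|\hat u_i-u_{i,\theta}|\le\varepsilon$, because the cost median is at least $1$ and $u_{i,\theta}\le1$. Call the block *accurate* if it is clean and this inequality holds for every arm. Given the past, a clean block is inaccurate with probability at most $2Se^{-L/8}\le T^{-2}$.

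Let $\chi_b$ indicate that the two largest $\hat u_i$, taken over all arms, differ by at most $2\varepsilon$. In an accurate block, $\chi_b=0$ implies $e_b=0$. Hence

$$e_b\le\mathbf 1\{b\text{ is not clean}\}+\mathbf 1\{b\text{ is clean but inaccurate}\}+\chi_b.$$

An alarm occurs exactly when $\chi_b=1$ and $U_b\le\gamma_b$, and these events are independent given the past. At most $A_k$ alarms occur at level $k$. So the expected sum of $\chi_b$ over the counted blocks of level $k$ is at most $A_k/\gamma_k\le2\Upsilon+2L/\gamma_k$. Using $Lm_k/\gamma_k=\gamma_kT$ and summing two geometric series,

$$\mathbb E\sum_bm_be_b\le m_*\Upsilon+1+\sum_{k\le k^*}(2m_k\Upsilon+2\gamma_kT)\le\tfrac{11}3m_*\Upsilon+1+4\gamma_*T\le4W.$$

For the second bound in (5), note that $\nu\le2m_*$ unless $A_{k^*}$ alarms occur in counted blocks of level $k^*$. An accurate block at this level raises no alarm, since $\Delta-2\varepsilon>2\varepsilon$. The probability that some counted block is clean but inaccurate is at most $1/T$.

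The number of counted blocks of level $k^*$ that are not clean and have $U_b\le\gamma_*$ is stochastically dominated by $\mathrm{Bin}(\Upsilon,\gamma_*)$. By the exponential Markov inequality, it reaches $A_{k^*}$ with probability at most $e^{2\gamma_*\Upsilon-A_{k^*}}\le1/T$. Since $\nu\le T$, this proves (5).

**Step 2: The priced loss.** In block $b$, let $\bar x_{i,\theta}=1-\mu_{i,\theta}+\psi_b\eta_{i,\theta}\in[0,2\kappa]$. Let $\mathcal H_b$ be the first half of the block, and define

$$P_b=\sum_{\theta\in\mathcal H_b}\big(\langle\pi_\theta,\bar x_\theta\rangle-\bar x_{i^*_\theta,\theta}\big),\qquad\Phi_b=\sum_{\theta\in\mathcal H_b}\frac{\gamma_b}{S\pi_{i^*_\theta,\theta}},\qquad\Gamma_b=\sum_{\theta\in b}\eta^*_\theta.$$

Consider one update (2), from $w$ to $w'$. We have $\hat x_i\ge-\kappa$, and so $\zeta\hat x_i\ge-1$. We use $e^{-z}\le1-z+z^2$ for $z\ge-1$, together with $\ln(1+z)\le z$ and $-\ln(1-1/T)\le2/T$. For every arm $j$, these give

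$$\zeta\big(\langle w,\hat x\rangle-\hat x_j\big)\le\ln\frac{w'_j}{w_j}+\frac2T+\zeta^2\sum_iw_i\hat x_i^2.\tag{6}$$

Sum (6) with $j=i^*_\theta$ over the first halves of the counted blocks, which contain at most $T/2$ rounds. All weights lie in $[1/(ST),1]$, and $i^*_\theta$ changes at most $\Upsilon$ times. Thus the first two terms on the right contribute at most $(\Upsilon+1)\ln(ST)+1\le\Upsilon L/2$.

Now condition on the past at one such round. We have $w_i\le2\pi_i$, $x_i\ge0$, and $\mathbb E[x_i^2]\le4\kappa^2$. Therefore

$$\mathbb E\sum_iw_i\hat x_i^2\le\sum_iw_i\Big(\frac{4\kappa^2}{\pi_i}+\kappa^2\Big)\le9S\kappa^2,\qquad\mathbb E[\hat x_j]=\bar x_j-\frac{\kappa\gamma_b}{S\pi_j},$$

$$\mathbb E\langle w,\hat x\rangle\ge\langle w,\bar x\rangle-2\kappa\gamma_b\ge\langle\pi,\bar x\rangle-4\kappa\gamma_b.$$

Consequently,

$$\mathbb E\sum_b(P_b+\kappa\Phi_b)\le\frac{\Upsilon L}{2\zeta}+\frac92\zeta S\kappa^2T+2\kappa\gamma_*T=3\kappa\sqrt{S\Upsilon LT}+2\kappa\gamma_*T.$$

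Let $P=\sum_b\sum_{\theta\in b}(x_{I_\theta,\theta}-\bar x_{i^*_\theta,\theta})$. The first halves contribute $\mathbb E\sum_bP_b$ to $\mathbb E[P]$. By Lemma 2, the second half of a clean block has conditional mean exactly $P_b$. For any other block, that mean is at most $2\kappa m_b\le P_b+4\kappa m_*$. Hence

$$\mathbb E[P]\le6\kappa\sqrt{S\Upsilon LT}+4\kappa W-2\kappa\,\mathbb E\sum_b\Phi_b.\tag{7}$$

**Step 3: The price.** Let $X$ and $D$ be the parts of $X_t$ and $D_t$ that come from counted blocks. Since $D^+=\max_{\psi\in[0,1]}\psi D$,

$$X+D^+=P+Q,\qquad Q=\max_{\psi\in[0,1]}\sum_b(\psi-\psi_b)(C_b-\Gamma_b).\tag{8}$$

Write $C_b-\Gamma_b=G_b+\xi_b+\beta_b$, where

$$G_b=C_b-2m_bZ_b,\qquad\xi_b=2m_b(Z_b-\mathbb E'[Z_b]),\qquad\beta_b=2m_b\mathbb E'[Z_b]-\Gamma_b.$$

We bound the three contributions to $Q$ in turn.

First, the price update gives $(\psi_{b+1}-\psi)^2\le(\psi_b-\psi)^2-2\alpha_b(\psi-\psi_b)G_b+\alpha_b^2G_b^2$. The steps $\alpha_b$ are nonincreasing and at least $\alpha_*$. Summing, we obtain for every $\psi\in[0,1]$

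$$\sum_b(\psi-\psi_b)G_b\le\frac1{2\alpha_*}+\frac12\sum_b\alpha_bG_b^2.$$

Second, the $\xi_b$ are martingale differences. Thus $\mathbb E\sum_b\psi_b\xi_b=0$, and

$$\mathbb E\Big|\sum_b\xi_b\Big|\le\Big(\mathbb E\sum_b\xi_b^2\Big)^{1/2}\le\frac1{2\alpha_*}+\frac12\,\mathbb E\sum_b\alpha_b\xi_b^2.$$

Third, let $\bar\eta_i=\mathbb E'[\bar c_i]\in[1,\kappa]$. By Lemma 2 and independence, $\mathbb E'[Z_b]=\mathbb E'[\bar\eta_{\hat\imath}]$. When $e_b=0$, we have $2m_b\bar\eta_{\hat\imath}=\Gamma_b$. So $|\beta_b|\le2\kappa m_b\mathbb E'[e_b]$, and (5) gives $\mathbb E\sum_b|\beta_b|\le8\kappa W$.

It remains to bound the quadratic terms. Condition on the history before block $b$. Then $\mathbb E[C_b^2]\le4\kappa^2m_b^2$, and Lemma 2 yields

$$\frac{\alpha_b}2\,\mathbb E[G_b^2+\xi_b^2]\le\alpha_b\,\mathbb E[C_b^2+6m_b^2Z_b^2]\le52\alpha_b\kappa^2m_b^2\,\mathbb E\Big[\frac1{q_{\hat\imath}}\Big]=\kappa\,\mathbb E\Big[\frac{\gamma_bm_b}{q_{\hat\imath}}\Big].$$

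If $e_b=1$, we use $q_{\hat\imath}\ge\gamma_b$. If $e_b=0$, we use $1/q_{\hat\imath}\le1+1/(S\bar\pi_{\hat\imath})$ and the convexity of $z\mapsto1/z$. In both cases,

$$\frac{\gamma_bm_b}{q_{\hat\imath}}\le\gamma_bm_b+\Phi_b+m_be_b.$$

Moreover, $\sum_b\gamma_bm_b\le W/2$ and $1/\alpha_*=52\kappa\gamma_*T/L\le3\kappa W$. Together with (5), these bounds give

$$\mathbb E[Q]\le16\kappa W+\kappa\,\mathbb E\sum_b\Phi_b.\tag{9}$$

**Step 4: Conclusion.** Whether a round lies outside the counted blocks is determined before it is played. Such rounds therefore add at most $(1+\kappa)\mathbb E[\nu]\le6\kappa W$ to $\mathbb E[X_t+D_t^+]$. Substitute (7) and (9) into (8). The negative term of (7) absorbs the last term of (9), and (4) follows. ∎

### E. Proof of Theorem 2

The notation introduced here is local to this proof, and $\gtrsim$ hides positive absolute constants. We use Pinsker's inequality and the following bound on the Bernoulli divergence:

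$$\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}\le\frac{16}3(a-b)^2\qquad\text{for }b\in[\tfrac14,\tfrac34].\tag{10}$$

**Step 1: A family of environments.** Rewards are Bernoulli and costs are deterministic. The first $N\le T/2$ rounds form the *main phase*. In this phase, arm $1$ has cost $1$ and mean reward $1/4$. Each arm $i\ge2$ has cost $2$ and mean reward $1/2+2y_{i,\theta}$, for an *offset* $y_{i,\theta}\in[-1/8,1/8]$. With $y_{1,\theta}=0$, every arm has ratio $1/4+y_{i,\theta}$ and mean reward $\eta_{i,\theta}/4+2y_{i,\theta}$. We will always choose offsets that have gap at least $\Delta$ and at most $\Upsilon-2$ change points.

Let $M$ and $M^*$ be the numbers of main-phase rounds in which the policy and Oracle, respectively, pull an arm of cost $2$. The offsets determine $M^*$.

After the main phase, all arms cost $1$, and the arms $i\ge2$ have reward $0$. Arm $1$ has mean reward $1$ up to round $T-M^*$, and mean reward $1/8$ afterwards. This adds at most two change points, so Assumption 1 holds with $\kappa=2$. The later rounds do not affect the law of the main phase.

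The stopping rounds are $T-M$ and $T-M^*$, and both are at least $N$. Let $H$ count the suboptimal pulls in the main phase. The expected regret from the main phase is at least $\mathbb E[(M^*-M)/4+2\Delta H]$. The expected regret from the later rounds is at least $\mathbb E[(M-M^*)^+-(M^*-M)^+/8]$. Adding the two,

$$\mathbb E[R_{T(B)}]\ge\tfrac18\,\mathbb E|M-M^*|+2\Delta\,\mathbb E[H].\tag{11}$$

**Step 2: The first two terms.** Fix an interval $\mathcal I$ of $N'$ main-phase rounds, and fix the offsets before it. Let $M_{\mathcal I}$ and $M^*_{\mathcal I}$ be the counts within $\mathcal I$, and let

$$\omega=\min\Big\{N',\Big\lfloor\frac{\sqrt{(S-1)N'}}{16\Delta}\Big\rfloor\Big\}\ge1.$$

In the *base* choice, all arms $i\ge2$ have offset $-\Delta$ on $\mathcal I$. An *alternative* raises the offset of one such arm to $\Delta$ on one window of $\omega$ consecutive rounds. We claim that the base or some alternative satisfies

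$$\mathbb E|M_{\mathcal I}-M^*_{\mathcal I}|\ge\omega/8.\tag{12}$$

Suppose that the base does not, so that $\mathbb E[M_{\mathcal I}]<\omega/8$ under it. The interval contains at least $N'/(2\omega)$ disjoint windows. Hence, for some window and some arm $i\ge2$, the expected number of pulls is at most

$$\frac{\omega^2}{4(S-1)N'}\le\frac1{1024\Delta^2}.$$

Take the corresponding alternative. By the chain rule and (10), the divergence between the laws of the two histories through $\mathcal I$ is at most $\frac{16}3(4\Delta)^2/(1024\Delta^2)<1/8$. Their total variation distance is thus at most $1/4$.

By Markov's inequality, the event $M_{\mathcal I}<\omega/2$ has probability at least $3/4$ under the base. It therefore has probability at least $1/2$ under the alternative, where $M^*_{\mathcal I}=\omega$. This proves (12).

Apply (12) to a single interval with $N=N'=\lfloor T/2\rfloor$. By (11), some environment has

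$$\mathbb E[R_{T(B)}]\gtrsim\min\{B,\sqrt{SB}/\Delta\}.\tag{13}$$

From now on, let $J=\lfloor\Upsilon/2\rfloor-1\ge\Upsilon/5$ and $N'=\lfloor T/(2J)\rfloor\ge1$. Apply (12) successively to $J$ consecutive intervals of length $N'$. This creates at most $2J\le\Upsilon-2$ change points. Each interval contains at least $|M_{\mathcal I}-M^*_{\mathcal I}|$ suboptimal pulls, so

$$\mathbb E[H]\ge J\omega/8\gtrsim\min\{B,\sqrt{S\Upsilon B}/\Delta\}.$$

This proves the last statement of the theorem. An environment with gap $1/16$ also has gap at least $\Delta$. We may thus repeat the construction with $1/16$ in place of $\Delta$, and (11) gives an environment with

$$\mathbb E[R_{T(B)}]\gtrsim\min\{B,\sqrt{S\Upsilon B}\}.\tag{14}$$

**Step 3: Two priors for the third term.** Let $d=\lceil6\log_2\Upsilon\rceil\ge12$. It remains to find an environment with

$$\mathbb E[R_{T(B)}]\gtrsim d^{-8}\min\{B,S\Upsilon/\Delta^2\}.\tag{15}$$

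If $\Delta>1/(24d^2)$, this follows from (14), because $\min\{B,S\Upsilon\}\le\min\{B,\sqrt{S\Upsilon B}\}$. Assume therefore that $\Delta\le1/(24d^2)$.

Let $Y+d\sim\mathrm{Bin}(2d,1/2)$. Under the *even* prior and the *odd* prior, draw $Y$ conditioned on that parity. Then draw a uniform subset $V\subseteq\{1,\dots,d^2\}$ of size $Y^2$. The priors have two properties.

(a) Under the odd prior, $V$ is never empty. Under the even prior, it is empty with probability $2\binom{2d}d4^{-d}\ge d^{-1/2}$.

(b) Any $d-1$ of the bits $\mathbf 1\{j\in V\}$ have the same joint law under both priors.

To prove (b), let $A$ be a set of fewer than $d$ indices. Then $\mathbb P(A\subseteq V\mid Y)=\binom{Y^2}{|A|}/\binom{d^2}{|A|}$ is a polynomial $p(Y)$ of degree less than $2d$. Its finite difference of order $2d$ vanishes, which means that $\mathbb E[(-1)^Yp(Y)]=0$. So $\mathbb P(A\subseteq V)$ is the same under both priors, and inclusion–exclusion gives (b).

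We turn $V$ into offsets using $K=\max\{S-1,d^2\}$ *coins*. Place *tokens* $1,\dots,d^2$ on distinct coins, uniformly at random. A coin that carries a token $j\in V$ has offset $(2d^2+j-1)\Delta\le1/8$, and every other coin has offset $-\Delta$. A coin with offset $y$ shows $1$ with probability $1/2+2y$.

If $S-1\ge d^2$, the arms $2,\dots,S$ are the coins. Otherwise, each pull of arm $2$ tosses a uniformly chosen coin, so that its offset is the average of the coin offsets, and the arms $3,\dots,S$ have offset $-\Delta$. In both cases the gap is at least $\Delta$, and Oracle pulls an arm of cost $2$ exactly when $V\ne\emptyset$.

**Step 4: The priors are hard to distinguish.** Set

$$\epsilon=\frac1{12d},\qquad\ell=\big\lfloor(120d^3\Delta)^{-2}\big\rfloor,\qquad\omega_0=\lfloor\epsilon K(\ell+1)\rfloor.$$

Since $\epsilon K\ge1$, we have $\omega_0\ge1$ and $\omega_0\gtrsim S/(d^7\Delta^2)$. We claim that, for any strategy making at most $\omega_0$ pulls, the laws of the history under the two priors are within total variation distance $2^{-d}$.

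Let $Q_y$ be the law of $\ell$ tosses of a coin with offset $y\in[-\Delta,(3d^2-1)\Delta]$. By (10) and Pinsker's inequality, the laws at the two endpoints are within distance $\sqrt{96\ell}\,d^2\Delta\le\epsilon$. The probability of any fixed string is log-concave in $y$, so it is at least the smaller of its two endpoint values. These minima have total mass at least $1-\epsilon$. Hence there are probability laws $Q$ and $Q_y'$ such that

$$Q_y=(1-\epsilon)Q+\epsilon Q'_y,$$

where $Q$ does not depend on $y$.

We can now simulate the history exactly. To *open* a coin means to learn its token $j$, if it has one, and then to read the bit $\mathbf 1\{j\in V\}$. This reveals the offset $y$ of the coin. The simulation proceeds as follows.

- Flag each coin independently with probability $\epsilon$, and open the flagged coins.
- Draw the first $\ell$ tosses of a flagged coin from $Q'_y$, and those of an unflagged coin from $Q$.
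- When a coin is to be tossed for the $(\ell+1)$-th time, open it if necessary, and use its true offset from then on.

At most $G+h$ coins are opened, where $G\sim\mathrm{Bin}(K,\epsilon)$ and $h=\lfloor\omega_0/(\ell+1)\rfloor\le\epsilon K$.

Fix $V$ and all randomness except the placement of the tokens. The next coin to be opened is then determined by the contents of those already opened. Successive contents are therefore a uniform sample without replacement. In particular, any $d$ prescribed openings all reveal tokens with probability at most $(d^2/K)^d$. By Vandermonde's identity,

$$\mathbb E\binom{G+h}d=\sum_{a=0}^d\binom Ka\epsilon^a\binom h{d-a}\le\frac{(2\epsilon K)^d}{d!}.$$

By a union bound, the probability of finding $d$ or more tokens is at most $(2\epsilon d^2)^d/d!\le(e/6)^d\le2^{-d}$.

Now fix instead the placement and all randomness except $V$, and abort the simulation just before it reads a $d$-th bit. The result is a decision tree of depth at most $d-1$ in the bits of $V$. By (b), its output has the same law under both priors. So the two laws of the history agree on the runs that do not abort, and these runs have probability at least $1-2^{-d}$. This proves the claim.

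**Step 5: Conclusion.** Let the main phase consist of $J$ intervals of length $\min\{\omega_0,N'\}$, so that

$$N\gtrsim\min\{B,S\Upsilon/(d^7\Delta^2)\}.$$

Draw $V$ and the placement independently for each interval, either always from the even prior or always from the odd prior. Every realization is an environment as in Step 1.

The claim of Step 4 applies to each interval given any past. Coupling the intervals one at a time shows that the two laws of the main-phase history are within distance $J2^{-d}\le1/(2\sqrt d)$. Since $0\le M\le N$,

$$\mathbb E_{\rm odd}[M]-\mathbb E_{\rm even}[M]\le\frac N{2\sqrt d}.$$

On the other hand, (a) gives $\mathbb E_{\rm odd}[M^*]-\mathbb E_{\rm even}[M^*]\ge N/\sqrt d$. Therefore

$$\mathbb E_{\rm odd}|M-M^*|+\mathbb E_{\rm even}|M-M^*|\ge\frac N{2\sqrt d}.$$

By (11), some realization has expected regret at least $N/(32\sqrt d)$, which proves (15). The theorem follows by taking the worst of the three environments in (13), (14), and (15). ∎
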